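# The Price of Sampled Gradients in Soft-Max Policy Gradient Methods with Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for stochastic soft-max policy gradient (PG) with entropy regularization can be obtained by keeping the sampled iterates close to the exact ones. The resulting batch size is exponential in the number $T$ of iterations that exact PG needs. We determine how far this can be improved. We construct Markov decision processes (MDPs) of depth two, with discount factor $1/2$, that exact PG solves in $T$ iterations from the uniform policy. On them, stochastic PG needs $e^{\Omega(\sqrt T)}$ samples to reach a constant accuracy, under every predetermined schedule of bounded step sizes and arbitrary batch sizes. Conversely, $e^{O(\sqrt T\log T)}$ samples suffice on every MDP, and $e^{O(\sqrt T)}$ suffice at bounded depth. Sampling alone therefore has a super-polynomial cost, with exponent $\sqrt T$.

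**Index Terms.** Policy gradient, entropy regularization, sample complexity, lower bounds.

## I. Introduction

With exact gradients, soft-max PG with an entropy bonus converges to the optimal regularized policy [2]. In reinforcement learning the gradients must be estimated from trajectories. Ding, Zhang, Lee and Lavaei [1] built estimators of bounded variance for this purpose and analyzed a two-phase algorithm with sample complexity $\widetilde O(\epsilon^{-2})$. Its first phase uses batches large enough to follow the exact iterates. Over $T$ steps of size $\eta$, this argument loses a factor of about $(1+\eta L)^T$, where $L$ is the smoothness constant [1, Lemma 13]. The authors remark that their exponential constants may not be tight.

Exact PG can itself be exponentially slow [3], so a worst-case exponential bound says little about sampling. The relevant question is what sampling costs on an instance where exact PG is fast. A polynomial answer looks plausible: the noise is unbiased, the objective is smooth and gradient dominated, and the sampled iterates need not follow the exact ones to succeed.

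This paper shows that the answer is not polynomial and identifies its order. There are two contributions.

- We give MDPs with $O(n^2)$ states and actions on which exact PG reaches any fixed accuracy in $O(n^2)$ iterations. With high probability, stochastic PG keeps a constant optimality gap throughout its first $e^{\Omega(n)}$ samples. This holds for both estimators of [1], for all regularization weights $0\le\lambda\le c/n$, and for schedules tuned to the instance.
- We prove that the exponent $T$ in the tracking argument can always be replaced by $\sqrt T\log T$, with no dependence on the number of states or the initial distribution. At bounded depth the logarithm disappears and the two exponents match.

### A. Related work

The closest lower bound is due to Lattimore [7]. In a diffusion model of a bandit with two good arms and many bad ones, noise makes PG commit to the worse good arm unless the step size is at most of the order of the squared gap. The state that we call the gate adapts this construction. In bandits, a polynomially small step size removes the problem [8]. In our MDP, even exponentially small noise is amplified until it triggers the commitment. The conservation of the sum of the logits and the potential $e^{-\theta_a}$, which we use at the gate, also appear in [7], [8].

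The lower bound of [3] concerns exact gradients. Mei et al. [6] show that sampling can break the natural and normalized variants of PG. Labbi et al. [5] avoid exponentially large batches by adding a projection, with a rate that remains exponential in the problem parameters. Klein et al. [4] state a polynomial transfer from exact to sampled PG in finite-horizon MDPs, which we discuss in Remark 1.

Our upper bound adapts the non-uniform smoothness idea of Mei et al. [9] to the regularized objective. It is classical that noise leaves unstable equilibria [10], and this can give an exponential speed-up [11]. Here it gives an exponential slowdown. The energy in Lemma 10 is analogous to the balancedness invariants of [12].

### B. Notation

We write $\mathbb E^t$ for expectation given the history up to $\theta_t$. Also $\Delta f_t=f_{t+1}-f_t$, $f_t^{\max}=\max_{j\le t}|f_j|$ and $[u]_+=\max(u,0)$. Time indices are dropped in one-step estimates. The letters $c,C$ denote positive absolute constants that may change between occurrences.

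## II. Preliminaries

**Regularized MDPs.** Consider a finite MDP with discount factor $\gamma$, rewards in $[0,\bar r]$ and initial distribution $\rho$. As in [3], [4], the action set may depend on the state, and $|\mathcal A|\ge2$ is its largest size. The MDP has *depth* $h$ if every trajectory is in an absorbing one-action state after $h$ steps. For $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, put
$$\tilde r_j=r(s_j,a_j)-\lambda\log\pi_\theta(a_j|s_j),\qquad V(\theta)=\mathbb E\sum_{j\ge0}\gamma^j\tilde r_j,\qquad D(\theta)=\sup V-V(\theta).$$
All state values lie in $[0,\bar V]$, where $\bar V=(\bar r+\lambda\log|\mathcal A|)/(1-\gamma)$. The gradient of $V$ is Lipschitz with constant
$$L=\frac{8\bar r+\lambda(4+8\log|\mathcal A|)}{(1-\gamma)^3}\ge\frac{8\bar V}{(1-\gamma)^2}$$
by [2, Lemmas 7 and 14]. State-dependent action sets are covered by sending unused logits to $-\infty$.

**Exact PG.** The iteration is $\bar\theta_{t+1}=\bar\theta_t+\eta_t\nabla V(\bar\theta_t)$. Let $\tau_t=\sum_{j<t}\eta_j$. If $\eta_t\le1/L$, each step decreases $D$ by at least $\eta_t\|\nabla V\|_2^2/2$, so
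$$\sum_{j<t}\eta_j\|\nabla V(\bar\theta_j)\|_2\le\sqrt{2\tau_tD(\bar\theta_0)}.\tag{1}$$

**Stochastic PG.** The random-horizon and truncated estimators of [1] are
$$\frac{\nabla\log\pi_\theta(a_h|s_h)}{1-\gamma}\sum_{j=0}^{h'}\gamma^{j/2}\tilde r_{h+j}\qquad\text{and}\qquad\sum_{0\le j\le i<h_0}\gamma^i\tilde r_i\,\nabla\log\pi_\theta(a_j|s_j).$$
Here $h,h'$ are independent, $\mathbb P(h\ge j)=\gamma^j$, $\mathbb P(h'\ge j)=\gamma^{j/2}$, and $h_0\ge2$. The first estimator is unbiased, with variance bounded in terms of $\gamma$, $\bar r$ and $\lambda\log|\mathcal A|$ [1, Lemmas 4 and 5]. The second is unbiased at depth two.

A *schedule* is a deterministic sequence $(\eta_t,B_t)_{t<\bar t}$, which may depend on the instance. Step $t$ adds to $\theta_t$ the mean of $B_t$ independent estimates, multiplied by $\eta_t>0$. The number of samples is $N=\sum_tB_t$. We set $\nu_t=\eta_t^2/B_t$.

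## III. An unstable trajectory

### A. The instance

We fix a small absolute constant $\alpha>0$, then $\iota>0$ small in terms of $\alpha$, and then take $n$ large. The constants $c,C$ depend on none of these, $C_\alpha$ may depend on $\alpha$, and $o(1)$ refers to $n\to\infty$. Let
$$\gamma=\tfrac12,\qquad m=n^2,\qquad W=\alpha m,\qquad K=\lfloor W/24\rfloor .$$

| State | $\rho$ | Action | Reward | Next state |
|---|---|---|---|---|
| fork | $1/4$ | $\pm$ | $1$ | uniform leaf on side $\pm$ |
| gate | $1/4$ | $\pm$ | $1$ | uniform leaf on side $\pm$ |
| | | $\star$ | $1+\alpha^2$ | uniform among all leaves |
| | | $K$ null actions | $0$ | sink |
| leaf $(\pm,i)$, $i\le m$ | $1/(8m)$ | $a\in\{0,1\}$ | $a$ | sink |
| sink | $1/4$ | one action | $0$ | sink |

Whenever we analyze this instance, we assume
$$\theta_0=0,\qquad 0\le\lambda\le\iota/n,\qquad \eta_t\le\iota.\tag{2}$$

Let $x$ be the logit of $+$ minus that of $-$ at the fork, and let $q=\tanh(x/2)$. Let $z_i^\pm$ be the logit of $1$ minus that of $0$ at leaf $(\pm,i)$. The value $v(z)\in[0,1+\lambda]$ of a leaf satisfies $v'(z)=(1-\lambda z)e^z/(1+e^z)^2$, so $v'$ and $v''$ are bounded. The imbalance between the two sides is
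$$Y=\frac1n\sum_{i=1}^m\big(v(z_i^+)-v(z_i^-)\big).$$

At the gate we write $\theta_a,\pi_a,Q_a$ for the logits, probabilities and soft $Q$-values, and $\pi_0$ for the total probability of the null actions. The actions $+,-,\star$ are called *live*. For an unbiased estimator, differentiating $V$ gives
$$\mathbb E^t\Delta x=\frac{\eta}{8n}\cdot\frac{Y-2\lambda nx}{1+\cosh x},\qquad \mathbb E^t\Delta z_i^\pm=\frac{\eta w_\pm}{4m}v'(z_i^\pm),\qquad \mathbb E^t\Delta\theta_a=\frac\eta4\pi_aA_a,\tag{3}$$
where
$$w_\pm=1+\frac{1\pm q}2+\pi_\pm+\frac{\pi_\star}2,\qquad A_a=\sum_{a'}\pi_{a'}\big(Q_a-Q_{a'}-\lambda(\theta_a-\theta_{a'})\big).$$
Null actions have $Q_a=0$. Live actions have $Q_a\in[1,1.6]$, and
$$Q_\pm-Q_\star=\pm Y/(4n)-\alpha^2.\tag{4}$$

### B. Behavior of exact PG

By symmetry, exact PG keeps $x=Y=0$, so $\star$ is always the best action at the gate. Appendix A proves the following.

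**Lemma 1.** *Under (2), exact PG satisfies $D(\bar\theta_t)\le C(m/\tau_t+\log n/n)$.*

Heuristically, this trajectory is unstable because the side that is visited more learns faster and then attracts more visits. Linearizing (3) gives $\dot x\approx Y/(16n)$ and $\dot Y\approx x/(128n)$. The gate needs time of order $n^2$ to choose an action, and by then a perturbation has grown by a factor $e^{\Omega(n)}$. One of the actions $\pm$ then looks better than $\star$, and the gate commits to it. Sections V and VI prove this for all noise levels.

### C. Properties of the estimators

Suppose $\|\theta\|_\infty\le n$, so that $\lambda\log(1/\pi_\theta(a|s))\le1$. Both estimators then have the following properties.

- **(E1)** The block at each non-sink state $s$ is $I_sG_s(\mathbf e_{a(s)}-\pi_\theta(\cdot|s))$. At most two of the indicators $I_s$ are nonzero, $0\le G_s\le C$, and $a(s)\sim\pi_\theta(\cdot|s)$ given $I_s=1$.
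- **(E2)** At the fork, $\mathbb P(I_s=1)\ge1/8$ and $G_s\ge1$.
- **(E3)** At the gate, $G_s\le2\lambda\log(1/\pi_{a(s)})$ if $a(s)$ is null.

Our lower bound uses only these properties and unbiasedness. By (E1), the logits of each state always sum to zero.

**Lemma 2.** *Suppose $\|\theta_t\|_\infty\le n$. With $\pi=\pi_{\theta_t}(a|s)$,*
$$\begin{gathered}\|\Delta\theta\|_1\le C\eta,\qquad \mathbb E^t\|\Delta\theta-\mathbb E^t\Delta\theta\|_2^2\le C\nu,\\ |\mathbb E^t\Delta\theta_{s,a}|\le C\eta\pi(1-\pi),\qquad \mathbb E^t(\Delta\theta_{s,a})^2\le C\eta^2\pi(1-\pi).\end{gathered}\tag{5}$$
*Moreover, for $j=1,2$,*
$$\mathbb E^t(\Delta x)^2\ge\frac{c\nu}{\cosh x},\qquad \mathbb E^t(\Delta x-\mathbb E^t\Delta x)^{2j}\le\frac{C\nu^j}{\cosh x}.\tag{6}$$

*Proof.* The bounds (5) follow from (E1). The two probabilities at the fork have product $1/(2+2\cosh x)$. By (E1) and (E2), the $x$-component of one estimate is therefore bounded, with second moment of order $1/\cosh x$. Expanding the moments of a mean of $B_t$ independent copies gives (6). ∎

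## IV. Main result

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every large $n$ and every integer $J\ge1$, there is a depth-two MDP with $\gamma=1/2$, rewards in $[0,1]$, $|\mathcal S|\le3Jn^2$, $|\mathcal A|\le n^2$ and $\min_s\rho(s)\ge1/(4|\mathcal S|)$, such that for $\theta_0=0$, every $\lambda\in[0,c/n]$ and every schedule with $\eta_t\le1$:*

*(a) exact PG satisfies $D(\bar\theta_t)\le C(Jn^2/\tau_t+\log n/n)$;*

*(b) if $N\le e^{cn}$, stochastic PG with either estimator satisfies*
$$\mathbb P\Big(\min_{t\le\bar t}D(\theta_t)\ge c\Big)\ge1-e^{-cJ}.$$

**Theorem 2.** *Consider any finite MDP, any $\lambda\ge0$ and any initial point. Suppose that $T\ge2$ exact steps with $\eta_t\le1/L$ give $D(\bar\theta_T)\le\epsilon$. Run stochastic PG with the same initial point and step sizes, an unbiased estimator of variance at most $\bar\sigma^2$, and batch size*
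$$B\ge\frac{\bar\sigma^2}{L\epsilon\delta}\exp\big(C\sqrt T\log T\big).$$
*Then $\mathbb P(D(\theta_T)\le3\epsilon)\ge1-\delta$. At depth $h$, the exponent can be replaced by $Ch\sqrt T$.*

**Corollary 1.** *Fix $\delta\in(0,1)$ and a small $\epsilon>0$. Consider the instances with $\gamma=1/2$, $\bar r=1$ and $\lambda\log|\mathcal A|\le1$ on which $T$ exact steps of size $1/L$ reach gap $\epsilon$. Let $N(T)$ be the worst-case number of random-horizon samples that the best schedule with $\eta_t\le1$ needs to reach gap $3\epsilon$ with probability $1-\delta$. Then*
$$e^{\Omega(\sqrt T)}\le N(T)\le e^{O(\sqrt T\log T)}.$$
*For instances of depth two, $N(T)=e^{\Theta(\sqrt T)}$.*

*Proof.* The upper bounds are Theorem 2. For the lower bound, apply Theorem 1 with $3\epsilon<c$, with $J$ such that $1-e^{-cJ}>\delta$, and with $n$ a small multiple of $\sqrt{\epsilon T/J}$. ∎

### A. Discussion

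The tracking argument of [1] can thus be improved from exponent $T$ to about $\sqrt T$. No analysis can go further, whatever the number of phases and their batch sizes. For $\lambda=c/n$, the separation reads $O(\lambda^{-2})$ exact iterations against $e^{\Omega(1/\lambda)}$ samples. It does not come from a long horizon, poor coverage or a bad initial policy.

Theorem 1 concerns schedules fixed before sampling, as in [1]. Its rewards are bounded by a small constant, so in scale-free terms it covers step sizes up to a small constant multiple of $1/L$. We have not optimized the constants.

Theorem 1(b) rests on the following statement.

**Proposition 1.** *On the instance of Section III, assume (2) and $N\le e^{\iota n}$. For every unbiased estimator satisfying (E1)–(E3), we have $\mathbb P(\min_tD(\theta_t)\ge\alpha^2/8)\ge p$, where $p>0$ is an absolute constant.*

**Remark 1.** For finite-horizon MDPs with $\lambda=0$, Theorem 4.1 of [4] states a sample bound that is polynomial in the problem size, $1/\epsilon$, $1/\delta$, the distribution mismatch, and the inverse of the least probability that exact PG gives to an optimal action. Proposition 1 shows that this cannot hold in that generality.

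To see this, take horizon two and replace discounting by a jump to the sink, with probability $1/2$, after the fork and the gate. Give initial mass $1/4$ each to the fork, the gate and a new one-action state leading to a uniform leaf. Spread the remaining mass uniformly over the other states. The first-epoch logits of the fork and gate and the second-epoch logits of the leaves then obey (3) and (E1)–(E3). By Appendix A, exact PG gives each optimal action probability at least $1/(K+3)$, so the stated bound is polynomial in $n$. The example does not apply to the backward-in-time algorithm of [4].

We prove Proposition 1 in two steps. Section V shows that an early wrong choice at the gate lasts for the whole run. Section VI shows that such a choice occurs with constant probability. In both sections we assume $\tau_{\bar t}\ge W+2$ and $N\le e^{2\iota n}$. This loses nothing, since we may append steps $(\iota,1)$ to the schedule.

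## V. Commitment at the gate

Let $Z=\sum_ae^{\theta_a}$ and $\omega_a=e^{-\theta_a}$ at the gate. Define the clock $\chi_t=\sum_{j<t}\eta_j/(4Z_j)$. Let $S_0$ be the first time at which one of the following conditions fails, or $\bar t$ if none does.

- **(R1)** $\|\theta_t\|_\infty\le n$.
- **(R2)** $Z^{(2)}:=\sum_{a\text{ null}}e^{2\theta_a}\le4K$.
- **(R3)** $\big|\omega_{a,t}-1+\sum_{j<t}A_{a,j}\Delta\chi_j\big|\le\alpha^2$ for every live $a$.
- **(R4)** $\chi_t\le4$, and at least two live actions have $\omega_a\ge\alpha^3$.

Let $S_g$ be the first time at which a live action has $\omega_a\le\alpha^2$. The event of a wrong choice is
$$\mathcal L=\big\{S_g<S_0,\ \ \chi_{S_g}\le2,\ \ \min\big(\omega_\star,\max(\omega_+,\omega_-)\big)\ge\alpha^{5/4}\text{ at time }S_g\big\}.$$

**Lemma 3.** $\mathbb P(\min_tD(\theta_t)\ge\alpha^2/8)\ge\mathbb P(\mathcal L)-C\sqrt\alpha$.

### A. Helpful lemmas

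For $t\le S_0$, the null logits sum to at least $-3(n+1)=-o(K)$. The arithmetic–geometric mean inequality gives
$$Z^{(2)}\ge(1-o(1))K,\qquad \pi_0Z\ge K/2.\tag{7}$$
For $t<S_0$ we also have $\pi_0Z\le2K$ by (R2), $|A_a|\le2$ by (R1), and $\omega_a\le10$ for live $a$ by (R3) and (R4).

Let $\mathcal G$ be the event that (R1)–(R3) still hold at time $S_0$.

**Lemma 4.** $\mathbb P(\mathcal G)\ge1-\alpha$.

*Proof.* All one-step estimates are for $t<S_0$.

*Condition (R1).* Take a logit $u$ whose action has probability $\pi$, at a state with normalizer $Z_s$. Then
$$e^{-u}\pi=1/Z_s\le1,\qquad e^u(1-\pi)\le\min(e^u,Z_s-e^u)\le3K.$$
The last bound uses the zero sum at two-action states, and (R2) and (R4) at the gate. By (5), $\mathbb E^t\Delta\cosh u\le CK\eta$. Hence $\sum_u\cosh u$ has mean at most $Cm^2e^{2\iota n}$ at time $S_0$, and (R1) fails with probability $o(1)$.

*Condition (R2).* For null $a$,
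$$A_a\le-\tfrac12(1-\pi_0)+\lambda\sum_{a'\text{ null}}\pi_{a'}(\theta_{a'}-\theta_a).$$
Symmetrizing in $a,a'$ shows that $\sum_{a,a'\text{ null}}\pi_a\pi_{a'}e^{2\theta_a}(\theta_{a'}-\theta_a)\le0$. Therefore
$$\mathbb E^t\Delta Z^{(2)}\le\sum_{a\text{ null}}e^{2\theta_a}\Big(-\frac\eta4\pi_a(1-\pi_0)+C\,\mathbb E^t(\Delta\theta_a)^2\Big).$$
If $\pi_0\le1/2$, this is nonpositive by (5). Otherwise $Z\le4K$. By (R2) and (7), $\pi_a^2\le16/K$, so (E3) gives
$$\mathbb E^t(\Delta\theta_a)^2\le C\eta^2(\lambda^2\pi_a\log^2\pi_a+\pi_a^2)\le C\eta^2/K.$$
In both cases $\mathbb E^t\Delta Z^{(2)}\le C\iota K\Delta\chi$. Since $\chi_{S_0}\le5$, we get $\mathbb EZ^{(2)}_{S_0}\le(1+C\iota)K$. By (7) and Markov's inequality, (R2) fails with probability at most $C\iota+o(1)$.

*Condition (R3).* Since $\omega_a\pi_a=1/Z$, equations (3) and (5) give
$$\mathbb E^t\Delta\omega_a=-(A_a+O(\iota))\Delta\chi,\qquad \mathbb E^t(\Delta\omega_a)^2\le C\iota\Delta\chi.$$
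By Chebyshev's inequality, (R3) fails with probability at most $C\iota/\alpha^4$. ∎

**Lemma 5.** *On $\mathcal G$, we have $S_g<S_0$, $\ 1/3\le\chi_{S_g}\le2$, and $2K\chi_t\le\tau_t\le W$ for all $t\le S_g$.*

*Proof.* Let $t=S_g\wedge S_0$. Before time $t$ we have $K/2\le Z\le3K$, so $2K\chi_j\le\tau_j\le12K\chi_j$ for $j\le t$. In this period the live actions have probability $o(1)$, and hence $0.9\le A_a\le2$. Thus (R3) gives, for live $a$,
$$1-2\chi_t-\alpha^2\le\omega_{a,t}\le1-0.9\chi_t+\alpha^2.$$
The upper bound forces $\chi_t\le2$. Hence $\tau_t\le W$ and $t<\bar t$. By (5), every live action has $\omega_{a,t}\ge\alpha^2/2$. All four conditions therefore hold at time $t$, so $t=S_g<S_0$. The lower bound now gives $\chi_t\ge1/3$. ∎

### B. Proof of Lemma 3

Condition on the history at $S_g$ and suppose that $\mathcal L$ holds. By symmetry, assume $\omega_+\le\alpha^2$ at that time. Let $S_1$ be the minimum of $S_0$ and the first time at which $\chi_t>\chi_{S_g}+\alpha^{3/2}$. For $S_g\le t<S_1$, (R3) gives
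$$\omega_-,\ \omega_\star\ge\alpha^{5/4}-2\alpha^{3/2}-2\alpha^2\ge\alpha^2.\tag{8}$$
By (7), $\pi_-+\pi_\star=o(1)\pi_0$. Hence $A_+\ge\pi_0/2$ and $1-\pi_+\le2\pi_0$.

Set $\Gamma=\omega_+-\theta_+/K$. Equations (3), (5) and (7) yield
$$\mathbb E^t\Delta\Gamma\le-\frac\eta{16}\pi_0\pi_+\Big(\omega_++\frac1K\Big)\le-\frac{\eta}{16Z}\Big(\pi_0+\frac{\pi_+}2\Big)\le-\frac{\Delta\chi}{16}.$$
We have $\Gamma_{S_g}\le\alpha^2$ and $\Gamma_{S_1}\ge-(n+1)/K$. So $\chi_{S_1}-\chi_{S_g}$ has conditional mean at most $17\alpha^2$, and it exceeds $\alpha^{3/2}$ with probability at most $17\sqrt\alpha$.

Suppose that it does not, and that $\mathcal G$ holds. Then $S_1=S_0$, and (8) extends to time $S_0$. All four conditions hold there, so $S_0=\bar t$. Consequently $\pi_\star\le2/(\alpha^2K)$ throughout the run.

The optimal value at the gate is at least $1+\alpha^2+\frac12\sup v$. Its current value is at most $1+\alpha^2\pi_\star+\frac12\sup v+\lambda\log(K+3)$. The difference is at least $\alpha^2/2$, and the gate has initial mass $1/4$. Lemma 4 finishes the proof. ∎

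## VI. Symmetry breaking under an arbitrary schedule

**Lemma 6.** *$\mathbb P(\mathcal L)\ge c$, where $c>0$ does not depend on $\alpha$.*

The difficulty is that the noise may vary over time between exponentially small and constant size. We first find a time after which new noise is negligible compared with the amplified old noise. We then show that the old noise produces an imbalance, and that this imbalance keeps growing.

### A. Helpful lemmas

Let $t_W$ be the first time with $\tau_t>W$. Put $\kappa_t=(\eta_t+\eta_{t+1})/m$ and $\sigma_t^2=\sum_{j<t}\nu_j$. Then
$$\sum_{t<t_W}\kappa_t\le3\alpha,\qquad \sigma_{t_W}\le\sqrt\iota\,n.$$
Let $c_1=1/3200$, and let $\varphi_s$ be the flow of $\dot k=c_1k/(1+k)$. It satisfies
$$\log\varphi_s(k)+\varphi_s(k)=\log k+k+c_1s.\tag{9}$$
The next lemma concerns only the schedule and is proved in Appendix B.

**Lemma 7.** *There are deterministic times $t_1<t_2$ with the following properties. Put $\sigma=\sigma_{t_1}$ and $\ell_t=\varphi_{[\tau_t-\tau_{t_2}]_+/n}(\sigma)$. Then*
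$$\sigma\ge e^{-\iota n},\qquad \tau_{t_1}+\frac{n(1+\sigma)}\alpha\le\tau_{t_2}\le\alpha W,\qquad \sum_{t_1\le t<t_W}\frac{\nu_t}{\ell_t^2}\le\alpha.$$

In particular, $\sum_{t<t_W}\nu_t/\ell_t^2\le2$, and $\sigma_t^2\le2\ell_t^2$ for $t\le t_W$.

We next describe how the leaves respond to the fork. Let $d_i=z_i^+-z_i^-$ and $R=\|d\|_1/n+n|\pi_+-\pi_-|$. Note that $|Y|\le CR$.

**Lemma 8.** *There is an adapted process $\phi_t\in[1/100,1/50]$, defined for $t\le S_0\wedge t_W$, such that for $t<S_0\wedge t_W$ and $j=1,2$,*
$$|\Delta\phi|\le C\kappa,\qquad \mathbb E^t\Delta Y=\frac\eta n\phi q+O\Big(\kappa R+\frac\nu n\Big),\qquad \mathbb E^t(\Delta Y-\mathbb E^t\Delta Y)^{2j}\le C\Big(\frac\nu m\Big)^j.$$

*Proof.* Let $\psi(z,w)=v\big(z+\frac{\eta w}{4m}v'(z)\big)-v(z)$. Taylor expansion about the mean update, with (5), gives
$$\mathbb E^t\Delta Y=\frac1n\sum_i\big(\psi(z_i^+,w_+)-\psi(z_i^-,w_-)\big)+O(\nu/n).$$
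We have $\partial_z\psi=O(\eta/m)$ and $w_+-w_-=q+\pi_+-\pi_-$. The drift formula follows with
$$\phi=\frac1\eta\sum_i\int_0^1\partial_w\psi\big(z_i^+,w_-+u(w_+-w_-)\big)\,du=\frac1{4m}\sum_iv'(z_i^+)^2+O(\eta/m).$$
The main term starts at $1/64$ and, by (5), changes by at most $C\eta/m$ per step. This proves both claims about $\phi$. Finally, replacing one sample changes $Y_{t+1}$ by at most $C\eta/(nB_t)$. The bounded-differences inequality gives the moment bounds. ∎

Let $\mathcal N_t$ be the sum of the centered increments of the vector $(d,\theta_+-\theta_-,nY)$, stopped at $S_0\wedge t_W$. Then $\mathbb E^t\|\Delta\mathcal N\|_2^2\le C\nu$. Let $S$ be the minimum of $S_0$, $S_g$, $t_W$ and the first time with $\|\mathcal N_t\|_2>\alpha^{-1/4}\ell_t$.

The process $\|\mathcal N_t\|_2^2/\ell_t^2$ has drift at most $C\nu_t/\ell_t^2$, so this threshold is crossed with probability at most $C\sqrt\alpha$. On $\mathcal G$, Lemma 5 gives $\tau_{t_2}<2K/3\le\tau_{S_g}\le W$. Therefore
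$$\mathbb P\big(\mathcal G\cap\{t_2<S=S_g\}\big)\ge1-C\sqrt\alpha.\tag{10}$$

Define the accumulated bias of the fork by $U_t=\frac1n\sum_{j<t}\eta_j\phi_jq_j$.

**Lemma 9.** *For $t<S$,*
$$R_t\le C(U_t^{\max}+\alpha^{-1/4}\ell_t),\qquad |Y_t-U_t|\le C\sqrt\alpha\,(U_t^{\max}+\ell_t).$$

*Proof.* By (3),
$$\mathbb E^t\Delta d_i=\frac{v'(z_i^+)}{4n\phi}\Delta U+O\big(\kappa(|d_i|+|\pi_+-\pi_-|)\big).$$
The sequences $v'(z_i^+)/\phi$ are bounded. By (5) and Lemma 8, their total variations sum over $i$ to at most $Cm$ on every path. Summation by parts gives
$$\|d_t\|_1/n\le CU_t^{\max}+C\alpha R_t^{\max}+\alpha^{-1/4}\ell_t.$$

For $b=\theta_+-\theta_-$,
$$\mathbb E^t\Delta b=\frac\eta4\Big[(\pi_+-\pi_-)A_++\pi_-\Big(\frac Y{2n}-\lambda b\Big)\Big].$$
Before $S$ we have $\pi_\pm\le C_\alpha/m$, and so $|\pi_+-\pi_-|\le C_\alpha|b|/m$. Gronwall's inequality gives $|b_t|\le C_\alpha(R_t^{\max}+\ell_t)$. Thus $n|\pi_+-\pi_-|=o(1)(R_t^{\max}+\ell_t)$.

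Add the two estimates, take running maxima and absorb $R_t^{\max}$. This proves the first claim. Summing Lemma 8 gives
$$|Y_t-U_t|\le C\alpha R_t^{\max}+C\sigma_t^2/n+\alpha^{-1/4}\ell_t/n.$$
Since $\sigma_t^2/n\le\sqrt{2\iota}\,\ell_t$, the second claim follows. ∎

For a constant $M\ge1$, let $S_U$ be the first $t<S$ with $|U_{t+1}|\ge M\sigma$, or $\infty$ if there is none. This is a stopping time, because $U_{t+1}$ is known at time $t$.

**Lemma 10.** *For every $M$ there is $p_0>0$ such that, for all small enough $\alpha$, $\ \mathbb P(S_U\wedge S<t_2)\ge p_0$.*

*Proof.* Constants in this proof may depend on $M$. Let $\hat S=S_U\wedge S\wedge t_2$ and define
$$H=\cosh x-1,\qquad F=H-\frac{Y^2}{16\phi},\qquad \Lambda=H+\sigma^2,\qquad\tilde\kappa=\alpha^{-1/4}\kappa,\qquad\varepsilon=\nu+\tilde\kappa\Lambda.$$
We will see that the drift nearly conserves the energy $F$, while the noise increases it.

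For $t<\hat S$, Lemma 9 gives $|Y|\le C\sigma$ and $\kappa R\le C\tilde\kappa\sigma$. We also use $q^2\le x^2\le2H$, $\ \sum_{t<t_2}\nu_t\le2\sigma^2$, and $\varepsilon\le3\Lambda$.

*Step 1: one-step bounds.* By (3), $|\mathbb E^t\Delta x|\le C\eta\sqrt\Lambda/(n\cosh x)$. Together with (6) and Lemma 8, this gives
$$\begin{gathered}\cosh x\ \mathbb E^t(\Delta x)^2\le C\varepsilon,\qquad\cosh^2x\ \mathbb E^t(\Delta x)^4\le C\varepsilon\Lambda,\\ \mathbb E^t(\Delta Y)^2\le C(\nu/m+\kappa q^2+\tilde\kappa^2\sigma^2),\qquad\mathbb E^t(\Delta Y)^4\le C\varepsilon^2.\end{gathered}\tag{11}$$
Since $|\Delta x|\le1$, the remainder $\Delta H-\sinh x\,\Delta x$ lies between $1/6$ and $2$ times $\cosh x\,(\Delta x)^2$. Moreover,
$$\sinh x\ \mathbb E^t\Delta x=\frac{\eta qY}{8n}-\frac{\lambda\eta}4qx,\qquad\mathbb E^t\Delta\frac{Y^2}{16\phi}=\frac{\eta qY}{8n}+O(\tilde\kappa\Lambda+\sqrt\iota\,\nu).$$
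The second identity uses Lemma 8, (11) and $\sigma/n\le\sqrt\iota$. The terms in $qY$ cancel in $\Delta F$. Using (6), (11) and $\sinh^2x\le2H\cosh x$, we obtain
$$c\nu-C\tilde\kappa\Lambda\le\mathbb E^t\Delta F+\frac{\lambda\eta}4qx\le C\varepsilon,\qquad\mathbb E^t(\Delta F)^2\le C\varepsilon\Lambda.\tag{12}$$

*Step 2: moments.* We have $qx\ge0$ and $\Lambda\le[F]_++C\sigma^2$. For all real $u,w$,
$$[u+w]_+^2\le[u]_+^2+2[u]_+w+w^2.\tag{13}$$
So (12) gives $\mathbb E^t\Delta[F]_+^2\le C(\nu/\sigma^2+\tilde\kappa)([F]_+^2+\sigma^4)$. By Gronwall's inequality,
$$\mathbb E[F_{t\wedge\hat S}]_+^2\le C\sigma^4,\qquad\mathbb E\big[\Lambda_t\mathbb 1_{t<\hat S}\big]\le C\sigma^2.\tag{14}$$
Put $\varsigma=\log(1+\sigma)$. Summing (11), with $\sum\tilde\kappa_t^2\le1/m$ and $\sigma^2\le m$, gives
$$\mathbb E\sum_{t<\hat S}(\Delta x)^2\le C\sigma^2,\qquad\mathbb E\sum_{t<\hat S}(\Delta Y)^2\le C\min(1,\sigma^2)\le C\varsigma^2.$$
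It follows that $\mathbb EY_{t\wedge\hat S}^2\le C\sigma^2$ and $\mathbb EH_{t\wedge\hat S}\le C\sigma^2$. Since $H$ is an increasing convex function of $x^2$, Jensen's inequality gives $\mathbb Ex_{t\wedge\hat S}^2\le C\varsigma^2$.

*Step 3: the fork cannot stay biased for long.* We have $Y^2-2\lambda nxY\ge-\iota^2x^2$ and $x^2/(1+\cosh x)\le qx$. Hence
$$x\,\mathbb E^t\Delta Y+Y\,\mathbb E^t\Delta x\ge\frac\eta n(\phi-\iota^2)qx-C|x|(\tilde\kappa\sigma+\nu/n).$$
Sum the identity $\Delta(xY)=x\Delta Y+Y\Delta x+\Delta x\Delta Y$ up to $\hat S$. By Step 2 and Cauchy–Schwarz, the endpoint term, the cross terms and the error terms each have expectation $O(\sigma\varsigma)$. Thus
$$I:=\mathbb E\sum_{t<\hat S}\frac{\eta_t}nq_tx_t\le C\sigma\varsigma\le C\sigma^2.\tag{15}$$

*Step 4: the noise keeps it biased.* We may assume $\mathbb P(\hat S<t_2)\le1/2$. For $t_1\le t<t_2$, equations (12), (14) and (15) give
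$$\mathbb EF_{t\wedge\hat S}\ge c\sigma^2/2-C(\iota+\alpha^{3/4})\sigma^2\ge c\sigma^2/4.$$
By (14) and the Paley–Zygmund inequality, $F_{t\wedge\hat S}\ge c\sigma^2/8$ with probability at least $2p_0$, where $p_0\in(0,1/2]$ depends only on $M$.

Suppose that $\mathbb P(\hat S<t_2)<p_0$. Then for each such $t$, with probability at least $p_0$, both $t<\hat S$ and $H_t\ge c\sigma^2/8$ hold. On that event $q_tx_t\ge c\sigma\varsigma/(1+\sigma)$, because $q^2=H/(H+2)$. Lemma 7 now gives $I\ge cp_0\sigma\varsigma/\alpha$. This contradicts (15) for small $\alpha$. ∎

**Lemma 11.** *Let $M$ be a large enough absolute constant. Given the history at $S_U$, on the event $S_U<t_2$, with probability at least $1/2$,*
$$\operatorname{sign}(U_{S_U+1})\,Y_t\ge\ell_t/4\qquad\text{for all }S_U<t<S.$$

*Proof.* Constants here do not depend on $M$. The two signs are treated identically, so assume $U_{S_U+1}>0$. Then $x_{S_U}>0$. For $t\ge S_U$, set
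$$k_\circ=M\sigma,\qquad k_t=\varphi_{(\tau_t-\tau_{S_U})/n}(k_\circ),\qquad\zeta_t=k_t(1+k_t).$$
We have $k_t\ge\ell_t$, and
$$\frac{c_1\eta}n\frac k{1+k}\le\Delta k\le\frac{2c_1\eta}n\frac k{1+k},\qquad\sum_{S_U\le t<t_W}\frac{\nu_t}{k_t^2}\le M^{-2}+\alpha.$$
Let $X(x)=x+\sinh x$, and define the deficit $f_t=\zeta_t-\zeta_{S_U}-X(x_t)$. Put $c_2=c_1/30$. Let $S'$ be the first $t\ge S_U$ with $f_t>c_2\zeta_t$.

*Step 1: a small deficit makes $Y$ grow.* For $S_U<j<S\wedge S'$ we have $X(x_j)\ge(1-c_2)\zeta_j-\zeta_{S_U}$. Note that $|q|\le\min(1,|X|)$, and $q\ge X/(4+2X)$ when $x\ge0$.

- If $k_j\le(1+2c_2)k_\circ$, then $q_j\ge-\min(1,\zeta_j)\ge-4k_j/(1+k_j)$. Thus $\Delta U_j\ge-\Delta k_j/c_1$. These steps decrease $U$ by at most $3c_2k_\circ/c_1=k_\circ/10$ in total.
- If $k_j>(1+2c_2)k_\circ$, then $X(x_j)\ge0$, so $\Delta U_j\ge0$.
- If moreover $k_j\ge2k_\circ$, then $X(x_j)\ge k_j/4$. Thus $q_j\ge k_j/(16(1+k_j))$ and $\Delta U_j\ge\Delta k_j$.

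For $S_U<t<S\wedge S'$, it follows that
$$U_t\ge0.9k_\circ+[k_t-2.1k_\circ]_+\ge0.4k_t,\qquad U_t\ge0.9U_t^{\max}.$$
Lemma 9 gives $Y_t\ge k_t/4$. At $t=S_U$ we have $U_t\ge k_\circ-x_t/n$ and $U_t^{\max}\le k_\circ$, so $Y_t\ge k_t/4-x_t/n$. In all cases,
$$Y_t-2\lambda nx_t\ge k_t/4-3\iota[x_t]_+\qquad(S_U\le t<S\wedge S').\tag{16}$$

*Step 2: the deficit stays small.* Let $\mu=\mathbb E^t\Delta x$ and $\tilde f=\zeta_{t+1}-\zeta_{S_U}-X(x+\mu)$. We claim that $[\tilde f]_+\le[f_t]_+$.

If $x\le k/(24\iota)$, then (3), (16) and $X'=1+\cosh x$ give
$$X(x+\mu)-X(x)\ge\frac{\eta k}{128n}\ge\frac{6c_1\eta k}{n}\ge\Delta\zeta.$$
Otherwise $x+\mu\ge x/2\ge8k$. Since $X(u)\ge u+u^2/2$ for $u\ge0$, we get $X(x+\mu)\ge\zeta_{t+1}$ and $\tilde f\le0$. This proves the claim.

Now $f_{t+1}=\tilde f-\xi$, where $\xi=X(x_{t+1})-X(x+\mu)$. By (6), $|\mathbb E^t\xi|\le C\nu$ and $\mathbb E^t\xi^2\le C\nu\cosh x$.

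Suppose $\cosh x>12(1+\zeta)$. Since $X(x)\ge-\zeta$, this forces $x>0$, and $|\Delta x|\le1$ then gives $f_{t+1}\le0$ surely. In the opposite case we apply (13). Either way,
$$\mathbb E^t[f_{t+1}]_+^2\le[f_t]_+^2+C\nu(1+\zeta).$$
As $(1+\zeta)/\zeta^2\le k^{-2}$, the process $[f_t]_+^2/\zeta_t^2$ has drift at most $C\nu_t/k_t^2$. It starts at zero, so
$$\mathbb P(S'\le S)\le C(M^{-2}+\alpha)/c_2^2\le1/2.$$
On the complementary event, Step 1 gives the conclusion. ∎

### B. Proof of Lemma 6

Choose $M$ by Lemma 11, then $p_0$ by Lemma 10, and then $\alpha$. With probability at least $p_0/2-C\sqrt\alpha$, the event in (10) holds, $S_U<t_2$, and the conclusion of Lemma 11 holds. We show that $\mathcal L$ then occurs. Assume that the sign in Lemma 11 is positive; the other case is symmetric.

For $t_2<t<S_g$, equation (9) gives
$$8Y_t\ge2\ell_t\ge\log\ell_t+\ell_t\ge-\iota n+c_1(\tau_t-\alpha^2m)/n.$$
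For $t\le t_2$, (5) gives $|Y_t|/n\le C\tau_t/m\le C\alpha^2$. Combining these with $\tau_t\ge2K\chi_t$, we get
$$Y_t/n\ge c\alpha\chi_t-C\alpha^2\qquad(t<S_g).$$
By (4) and (R1), the same bound, with other constants, holds for $A_+-A_a$ when $a\in\{-,\star\}$. We have $\chi_{S_g}\in[1/3,2]$ and $\Delta\chi=o(1)$. So (R3) gives, at time $S_g$,
$$\omega_a-\omega_+\ge\sum_{t<S_g}(c\alpha\chi_t-C\alpha^2)\Delta\chi_t-2\alpha^2\ge c\alpha-C\alpha^2\ge\alpha^{5/4}.$$
Together with Lemma 5, this shows that $\mathcal L$ occurs. ∎

## VII. Proof of Theorem 1

Lemmas 3 and 6 give Proposition 1. Take $J$ disjoint copies of the instance, with equal initial mass, and multiply all rewards by $\iota$. A run with parameters $(\lambda,\eta_t)$ on the scaled MDP equals a run with $(\lambda/\iota,\iota\eta_t)$ on the unscaled one, with $D$ multiplied by $\iota$. Thus (2) holds when $\lambda\le\iota^2/n$ and $\eta_t\le1$.

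Exact PG acts on each unscaled copy with step sizes $\iota\eta_t/J$. Lemma 1 gives (a).

For (b), draw in advance the copy in which each sampled trajectory starts, and condition on these draws. Suppose copy $j$ receives $B_{t,j}$ samples at iteration $t$. It then takes a step of size $\iota\eta_tB_{t,j}/B_t\le\iota$ with batch size $B_{t,j}$, or no step if $B_{t,j}=0$. The copies are now independent runs with deterministic schedules, each using at most $N$ samples.

By Proposition 1 and the Chernoff bound, with probability at least $1-e^{-pJ/8}$, at least $pJ/2$ copies have unscaled gap at least $\alpha^2/8$ at all times. On this event $\min_tD(\theta_t)\ge\iota p\alpha^2/16$. ∎

## VIII. Proof of Theorem 2

Nearby trajectories separate only through positive curvature. The next lemma bounds that curvature by the gradient norm, whose sum along the exact trajectory is $O(\sqrt T)$ by (1).

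**Lemma 12.** *For every integer $k\ge0$,*
$$\nabla^2V\preceq\big((4k+3)\|\nabla V\|_2+L\gamma^k\big)\,\mathrm{Id}.$$
*If the depth is at most $k$, the term $L\gamma^k$ can be omitted.*

*Proof.* Let $w_\theta(s)=\sum_j\gamma^j\mathbb P(s_j=s)$. Let $A(s,a)=Q_\lambda(s,a)-\lambda\log\pi_\theta(a|s)-V_\lambda(s)$ be the soft advantage at $\theta$. It satisfies $\sum_a\pi_\theta A=0$ and $\sum_a\pi_\theta|A|\le2\bar V$. Telescoping the Bellman equation gives
$$V(\theta')-V(\theta)=\sum_sw_{\theta'}(s)\Big[\sum_a\pi_{\theta'}(a|s)A(s,a)-\lambda\,\mathrm{KL}\big(\pi_{\theta'}(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big)\Big].$$
In particular, $g=\nabla V$ has entries $g_{s,a}=w_\theta(s)\pi_\theta(a|s)A(s,a)$.

Fix a unit vector $u$. Let $\bar u_s=\sum_a\pi_\theta(a|s)u_{s,a}$ and $\beta(s)=\sum_a\pi_\theta(a|s)u_{s,a}A(s,a)$. Differentiate twice along $u$. The KL term contributes a nonpositive amount, so
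$$u^\top\nabla^2V\,u\le\sum_{s,a}g_{s,a}(u_{s,a}-\bar u_s)^2+2\sum_s\partial_uw_\theta(s)\,\beta(s).$$
Since $\sum_ag_{s,a}=0$, the first sum equals $\sum g_{s,a}u_{s,a}(u_{s,a}-2\bar u_s)\le3\|g\|_2$.

Each score $\partial_u\log\pi_\theta$ has absolute value at most $2$. The second term is therefore at most
$$4\sum_jj\gamma^j\,\mathbb E|\beta(s_j)|\le4k\sum_sw_\theta(s)|\beta(s)|+8\bar V\sum_j[j-k]_+\gamma^j\le4k\|g\|_2+L\gamma^k.$$
At depth at most $k$, we have $\beta(s_j)=0$ for $j\ge k$, and the remainder vanishes. ∎

To prove the theorem, we may assume $\epsilon\le\bar V$, so that $(1-\gamma)^{-2}\le L/\epsilon$. Take $k=\lceil\log T/(1-\gamma)\rceil$, or $k=h$ at depth $h$. Put
$$k'=4k+3,\qquad r_0=\min\{\sqrt{\epsilon/L},\ 1/(k'T)\}.$$
On the ball of radius $r_0$ about $\bar\theta_t$, the Hessian has spectrum in $[-L,\mu_t]$, where
$$\mu_t=k'\big(\|\nabla V(\bar\theta_t)\|_2+Lr_0\big)+L/T.$$
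The exact update is thus $(1+\eta_t\mu_t)$-Lipschitz on that ball. By (1) and $\bar V/L\le(1-\gamma)^2/8$,
$$\sum_{t<T}\eta_t\mu_t\le k'(1-\gamma)\sqrt T/2+2.$$

Stop the process when $\|\theta_t-\bar\theta_t\|_2>r_0$. Before that time, unbiasedness gives
$$\mathbb E^t\|\theta_{t+1}-\bar\theta_{t+1}\|_2^2\le(1+\eta_t\mu_t)^2\|\theta_t-\bar\theta_t\|_2^2+\frac{\bar\sigma^2}{L^2B}.$$
By Markov's inequality, the probability of stopping by time $T$ is at most
$$\frac{T\bar\sigma^2}{L^2Br_0^2}\exp\big(k'(1-\gamma)\sqrt T+4\big).$$
Here $k'(1-\gamma)\le C\log T$ and $r_0^{-2}\le CT^2(\log T)^2L/\epsilon$. At depth $h$, both bounds hold with $h$ in place of $\log T$. The stated batch size therefore makes this probability at most $\delta$.

On the complementary event, smoothness and $\|\nabla V\|_2^2\le2LD$ give
$$D(\theta_T)\le\epsilon+r_0\sqrt{2L\epsilon}+Lr_0^2/2\le3\epsilon.\qquad∎$$

## IX. Conclusion

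Replacing exact gradients by sampled ones can turn $T$ iterations of entropy-regularized soft-max PG into $e^{\Omega(\sqrt T)}$ samples, and $e^{O(\sqrt T\log T)}$ samples always suffice. The cause is feedback between how often states are visited and how fast they are learned. We leave open whether the logarithm is needed at unbounded depth, whether the separation persists with a bounded number of actions, and whether schedules that adapt to the samples can avoid it.

## Appendix A. Proof of Lemma 1

By symmetry, $x=Y=0$, $\theta_+=\theta_-$, all null logits are equal, and all leaves have the same logit difference $z$. Let $\lambda'=\lambda\log(K+3)\le\log n/n$.

*Step 1: ordering at the gate.* Live actions satisfy $A_a\ge-\alpha^2-\lambda'\ge-1$. Let $(a,a')$ be $(\star,+)$ or $(+,\text{null})$, so that $Q_a\ge Q_{a'}$. If $\theta_a\ge\theta_{a'}$, then $0\le\pi_a-\pi_{a'}\le\theta_a-\theta_{a'}$, and
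$$\Delta(\theta_a-\theta_{a'})=\frac\eta4\big[(\pi_a-\pi_{a'})A_a+\pi_{a'}(A_a-A_{a'})\big]\ge-\frac\eta2(\theta_a-\theta_{a'}).$$
The ordering $\theta_\star\ge\theta_\pm\ge\theta_{\rm null}$ is therefore preserved, even for step sizes up to $1$. Since the logits sum to zero, $\theta_\star\ge0\ge\theta_{\rm null}$. Hence $1/\pi_\star\le3+Ke^{-\theta_\star}\le K+3$.

*Step 2: progress at the gate.* We may assume $\tau=\tau_t\ge m$. The indices $j<t$ with $\tau_j\ge\tau/2$ have total step size at least $\tau/4$. Let $\epsilon$ be the least value of $A_\star$ over them.

Suppose $\epsilon>0$. By (3) and Step 1, each of these steps increases $3\theta_\star-Ke^{-\theta_\star}$ by at least $\eta_j\epsilon/8$. This quantity is at least $-K$, and by (1) it is at most $C\sqrt\tau$. Whatever the sign of $\epsilon$, we conclude that
$$\epsilon\le C(m/\tau+1/\sqrt\tau)\le C(m/\tau+1/m).$$

*Step 3: the leaves.* By (3), $z$ is nondecreasing and $\lambda z\le1$. While $z\le n$, we have $\Delta e^z\ge\eta/(32m)$. At the index where $\epsilon$ is attained, the gap at a leaf is thus at most
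$$\lambda+e^{-z}\le\lambda+e^{-n}+64m/\tau.$$
The gap at the fork is half the leaf gap. The gate has value $Q_\star-\lambda\log\pi_\star-A_\star\ge Q_\star-\epsilon$, so its gap is at most $\epsilon+\lambda'$ plus half the leaf gap. Finally, $D$ is nonincreasing because $\iota\le1/L$, so the bound also holds at time $t$. ∎

## Appendix B. Proof of Lemma 7

Let $t_0$ be the first time with $\tau_t\ge1$. By Cauchy–Schwarz, $\sigma_{t_0}^2\ge\tau_{t_0}^2/N\ge e^{-2\iota n}$. Put $\Phi(u)=\log u+\sqrt{nu}$, and choose $t_1\in[t_0,t_W]$ to maximize
$$\Phi(\sigma_t)-\iota^{1/8}\tau_t/n.$$
The function $\Phi$ varies by at most $3\iota^{1/4}n$ on $[e^{-\iota n},\sqrt\iota\,n]$. Hence $\tau_{t_1}\le2+3\iota^{1/8}m$.

Let $t_2$ be the first time with $\tau_t\ge\tau_{t_1}+n(1+\sigma)/\alpha$. Since $\sigma\le\sqrt\iota\,n$, we have $\tau_{t_2}\le\alpha^2m=\alpha W$. It remains to bound the sum.

Group the indices $t\in[t_1,t_W)$ according to $2^j\sigma\le\ell_t<2^{j+1}\sigma$, with $j\ge0$. As $\ell_t\le n$, only groups with $2^j\sigma\le n$ occur. Let $t$ be the last index in group $j$. By (9),
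$$(\tau_{t+1}-\tau_{t_1})/n\le C_\alpha(j+1+2^j\sigma).$$
With $\epsilon'=C_\alpha\iota^{1/8}$, the choice of $t_1$ gives
$$\Phi(\sigma_{t+1})-\Phi(\sigma)\le\epsilon'(j+1)+\epsilon'2^j\sigma.$$
So either $\log(\sigma_{t+1}/\sigma)\le\epsilon'(j+1)$, or $\sqrt{\sigma_{t+1}/\sigma}\le1+u_j$, where $u_j=\epsilon'2^j\sqrt{\sigma/n}$. Group $j$ therefore contributes at most
$$4^{-j}\Big(\frac{\sigma_{t+1}^2}{\sigma^2}-1\Big)\le4^{-j}\big(e^{2\epsilon'(j+1)}-1+15u_j+15u_j^4\big).$$
Over all groups, the exponential terms sum to $O(\epsilon')$. The other two satisfy
$$\sum_j4^{-j}u_j\le2\epsilon',\qquad\sum_j4^{-j}u_j^4=\epsilon'^4\sum_{j:\,2^j\sigma\le n}\frac{4^j\sigma^2}{n^2}\le2\epsilon'^4.$$
The total is $O(\epsilon')$, which is at most $\alpha$ when $\iota$ is small enough. ∎
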